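# A Short Proof of Miller's Regenerative Stopping Theorem for Cycles of Finite Mean Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regenerative stopping problem every stop sends the system back to its initial state. Miller's theorem for the countable state semi-Markov case says that, if the stopping problem with a rebate of λ per unit time has value zero, then its optimal policy minimizes the average cost and the minimum is λ. We give a short, self-contained proof under Miller's assumptions, provided the optimal stopping policy has finite mean duration. Miller treats this proviso as automatic. We show that it is automatic when mean transition times are bounded, or when λ is not the largest rebate satisfying the assumptions. An example shows that the theorem can fail without it. The proof rests on one observation: the optimal return function can be cut off at a constant without losing the optimality inequality.

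## I. Introduction

A convenient way to compute an optimal replacement policy is to optimize a single cycle. Subtract λ per unit time from the costs, and let V(λ) be the value of the resulting *λ-stopping problem*. Brender [2] and Breiman [1] showed that a root λ\* of V is the least average cost, and that repeating the optimal stopping policy attains it. Miller [7, Theorem 2] extended this to semi-Markov problems with countably many states, finitely many continue actions and possibly unbounded costs. His competing policies may be nonstationary and need never stop.

If one compares only rules that are repeated unchanged and have finite mean duration, the result is a short calculation with ratios; see Ferguson [5, Chapter 6]. The difficulty lies in the other policies. Miller first obtains an optimal stopping policy by applying the stopping theory of Ross [8] on one part of the state space and the contraction theory of Denardo [4] on the other. He then divides the competitors according to whether their mean cycle length is finite. The finite case uses the renewal reward theorem, and the infinite case uses a modification of it which is not written out. Nonstationary competitors need a further argument, since their cycles need not be independent or identically distributed.

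The other established method is to sum the optimality inequality along a trajectory [8]. If the return function is unbounded, this leaves a terminal term to be estimated. Jaśkiewicz [6] estimates it under geometric ergodicity assumptions. Christensen and Sohr [3, Theorem 4.1], in a related impulse control problem, make the estimate a hypothesis.

We follow the second method, and observe that under Miller's assumptions the return function G can be replaced by the bounded function min(G, M). The terminal term is then at most M. One telescoping sum shows that every policy has expected cost at least λ\*t − M by time t. Competitors are neither classified nor divided into cycles, and no theorem on contractions, dynamic programming or renewal processes is invoked.

The remaining ingredients are classical, and we prove them where they are used. Lemma 1 is the standard argument of negative dynamic programming (Strauch [9]). The upper bound in Theorem 2 uses Wald's argument and the truncation from the usual proof of the elementary renewal theorem [8].

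One correction to the statement in [7] is necessary. Its proof begins by asserting that the optimal stopping policy has finite mean duration, whereas the assumptions give only a finite mean number of transitions. We therefore make finite mean duration explicit. It is automatic in discrete time, and in the setting of Miller's algorithm, where the assumptions hold at some λ with V(λ) < 0. The lower bound λ\*t − M does not need it. Our comments refer to the 1979 working paper; we have not compared the journal version.

Section II treats the stopping problem and includes a brief proof of Miller's monotone stopping theorem. Section III proves the main theorem. Section IV shows that finite mean duration cannot be omitted.

## II. Optimal Stopping

The states are 0, 1, 2, …. In state i we choose either a continue action from a finite set $A_i$ or the stop action s. Action a has the real cost C(i,a). A continue action leads to state j with probability $P_{ij}(a)$. The stop action leads to an additional state Δ, which is absorbing and has no cost.

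A policy π chooses an action as a function of the current state and the transition number. Write $Z_k$ and $a_k$ for the state and action at transition k, and put

$$G_\pi(i)=E_\pi\Big[\sum_{k\ge0}C(Z_k,a_k)\,\Big|\,Z_0=i\Big],\qquad G(i)=\inf_\pi G_\pi(i).$$

Call j a *successor* of i if $P_{ij}(a)>0$ for some $a\in A_i$. A set is *closed* if it contains the successors of its members. As in [7], we assume that there are a set S containing Δ and positive constants M, N, δ, ε with the following properties.

**Assumption 1.** One of the following holds.

(i) |C(i,s)| ≤ M for all i.

(ii) C(i,s) ≥ −M for all i, and C(j,s) ≥ C(i,s) whenever j is a successor of i. Also C(·,s) ≤ M at the states of $S^c$ and at their successors.

**Assumption 2.** |C(i,a)| ≤ M for $i\in S^c$ and $a\in A_i$.

**Assumption 3.** The set S is closed. From every state of $S^c$, every policy reaches S within N transitions with probability at least δ. Finally, C(i,a) ≥ ε for $i\in S\setminus\{\Delta\}$ and $a\in A_i$.

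Let ν ≤ ∞ be the number of continue actions taken. By Assumption 3, the expected number of visits to $S^c$ is at most $N\sum_{k\ge0}(1-\delta)^k=N/\delta$. Continuing costs at least ε in S and at least −M outside S, and stopping costs at least −M. The negative parts of the costs therefore have an integrable sum, so $G_\pi$ is well defined and is the limit of the expected partial sums. The same bounds give

$$G_\pi(i)\ge \varepsilon E_\pi[\nu]-K,\qquad K=M+(M+\varepsilon)N/\delta. \tag{1}$$

In particular −K ≤ G(i) ≤ C(i,s).

**Lemma 1.** *Under Assumptions 1–3 there is a stationary policy f which stops almost surely and satisfies $G_f=G$. Moreover*

$$G(i)=\min_{a\in A_i\cup\{s\}}\Big\{C(i,a)+\sum_jP_{ij}(a)G(j)\Big\}, \tag{2}$$

*where G(Δ) = 0, and f(i) attains the minimum.*

*Proof.* Denote the expression in braces by Q(i,a), and let f(i) minimize it. A policy which begins with a costs at least Q(i,a), so G(i) ≥ Q(i,f(i)). Iterating this inequality and using G ≥ −K gives

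$$G(i)\ge E_f\Big[\sum_{k<n}C(Z_k,a_k)\Big]-K\,P_f(\nu\ge n).$$

Hence $G(i)\ge G_f(i)-K P_f(\nu=\infty)$. Thus $G_f(i)$ is finite, so ν < ∞ almost surely by (1), and therefore $G_f=G$. Now Q(i,a) is the cost of taking a and then following f, so Q(i,a) ≥ G(i) for every a. Q.E.D.

Under Assumption 1(ii), continuing within S has positive cost and never lowers the cost of stopping. Since f stops almost surely,

$$G(i)=C(i,s)\quad\text{for } i\in S\setminus\{\Delta\},\text{ if Assumption 1(ii) holds.} \tag{3}$$

The next lemma is the key step.

**Lemma 2.** *Under Assumptions 1–3 the bounded function h = min(G, M) satisfies*

$$h(i)\le C(i,a)+\sum_jP_{ij}(a)h(j)\qquad\text{for all } i \text{ and all } a\in A_i .$$

*Proof.* If Assumption 1(i) holds, or if $i\in S^c$, every successor j of i has G(j) ≤ C(j,s) ≤ M. Then h(j) = G(j), and the inequality follows from (2) and h(i) ≤ G(i).

Otherwise Assumption 1(ii) holds and i ∈ S. By (3), every successor j has G(j) ≥ G(i), and so h(j) ≥ h(i). The inequality follows because C(i,a) > 0. Q.E.D.

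These two lemmas are all that Section III needs. We note in passing that Lemma 1 also gives Miller's other theorem without a finite horizon approximation.

**Theorem 1 (monotone stopping).** *Suppose Assumptions 1–3 hold. Let D be a closed set of states such that $C(i,s)\le C(i,a)+\sum_jP_{ij}(a)C(j,s)$ for all i ∈ D and $a\in A_i$. Then stopping is optimal at every state of D.*

*Proof.* Put d(i) = C(i,s) − G(i) and d(Δ) = 0. If C(i,s) > M, then (3) applies and d(i) = 0. Hence 0 ≤ d ≤ M + K everywhere. For i ∈ D we have $d(i)\le\sum_jP_{ij}(f(i))d(j)$: both sides vanish if f(i) = s, and otherwise we subtract (2) from the hypothesis. Since D is closed, iteration gives $d(i)\le(M+K)P_f(\nu\ge n)\to0$. Q.E.D.

## III. Regenerative Stopping Problems

The process now starts in state 0, and the stop action returns it there, so that $P_{i0}(s)=1$. Each transition has a nonnegative random duration and a nonnegative random cost, which is charged when the transition begins. Given the past, the joint law of the cost, the duration and the next state depends only on the current state i and action a. The mean cost c(i,a) and mean duration τ(i,a) are finite.

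As in [7], there is an η > 0 such that every continue action, and also the stop action in state 0, lasts longer than η with probability at least η. Other stops may be instantaneous. Let $t_k$ be the time at which transition k begins, with $t_0=0$. Any two consecutive transitions include a continuation or a stop in state 0. Thus, given the past, $t_{k+2}-t_k>\eta$ with probability at least η. It follows that $t_k\to\infty$ almost surely.

In this problem we allow policies to be randomized and to depend on the whole history. Let $W_\pi(t)$ be the cost charged during [0,t], and put

$$X_\pi=\limsup_{t\to\infty}\frac{E[W_\pi(t)]}{t},\qquad X^*=\inf_\pi X_\pi .$$

A stationary policy which is optimal in this class is also optimal, with the same value, in Miller's smaller class.

The *λ-stopping problem* is the problem of Section II with

$$C(i,a)=c(i,a)-\lambda\tau(i,a),\qquad a\in A_i\cup\{s\}.$$

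Let Λ be the set of λ for which it satisfies Assumptions 1–3, and let V(λ) be its value G(0). For a stopping policy π, let $T_\pi$ be the total duration of its transitions from state 0, including the stop. We use π in the regenerative problem by starting it afresh after each stop.

**Theorem 2.** *Suppose that λ\* ∈ Λ and V(λ\*) = 0, and let M be the constant in Assumptions 1–3 for λ\*.*

*(a) Every policy π′ for the regenerative problem satisfies*

$$E[W_{\pi'}(t)]\ge\lambda^*t-M\qquad\text{for all }t\ge0 .$$

*(b) Let π be optimal for the λ\*-stopping problem; a stationary such policy exists by Lemma 1. If $E[T_\pi]<\infty$, then π is optimal for the regenerative problem, and $X_\pi=X^*=\lambda^*$.*

*Proof.* (a) Costs are nonnegative, so we may suppose λ\* ≥ 0. Take h from Lemma 2 for the λ\*-stopping problem. Since V(λ\*) = 0, we have h(0) = 0. Every action of the regenerative problem therefore satisfies

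$$c(i,a)\ge\lambda^*\tau(i,a)+h(i)-\sum_jP_{ij}(a)h(j). \tag{4}$$

For a continue action this is Lemma 2, and for the stop action it says h(i) ≤ C(i,s).

Fix t and n, and let m be the smaller of n and the first index k with $t_k>t$. The event {k < m} is known when transition k begins. Apply (4) at $(Z_k,a_k)$ on this event, take expectations, and sum over k < n. Since h is bounded and the other terms are nonnegative, we obtain

$$
\begin{aligned}
E[W_{\pi'}(t)]&\ge E\sum_{k<m}\big[\lambda^*(t_{k+1}-t_k)+h(Z_k)-h(Z_{k+1})\big]\\
&=\lambda^*E[t_m]-E[h(Z_m)]\\
&\ge\lambda^*E[\min(t,t_n)]-M .
\end{aligned}
$$

Letting n → ∞ proves (a).

(b) Under π the cycles have independent and identically distributed pairs $(Y_k,T_k)$ of cost and length. Optimality in the stopping problem gives $E[Y_1]-\lambda^*E[T_1]=V(\lambda^*)=0$, where $0<E[T_1]<\infty$.

Let $J_k$ be the indicator that cycle k begins by time t, and let $u=\sum_kE[J_k]$. Each $J_k$ is independent of $(Y_k,T_k)$. Hence, for every b > 0,

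$$E[W_\pi(t)]\le E\sum_kJ_kY_k=u\,E[Y_1],$$

$$u\,E[\min(T_1,b)]=E\sum_kJ_k\min(T_k,b)\le t+b .$$

The last inequality holds because all the cycles counted, except the last one, end by time t. Therefore $X_\pi\le E[Y_1]/E[\min(T_1,b)]$, and letting b → ∞ gives $X_\pi\le\lambda^*$. By (a), $X^*\ge\lambda^*$. Q.E.D.

The duration condition in (b) usually needs no separate check.

**Proposition 1.** *Suppose that λ\* ∈ Λ, V(λ\*) = 0, and π is optimal for the λ\*-stopping problem. Then $E[T_\pi]<\infty$ if τ is bounded, or if Λ contains some λ > λ\*.*

*Proof.* In the first case, (1) gives $E[T_\pi]\le(E_\pi[\nu]+1)\sup\tau\le(K/\varepsilon+1)\sup\tau$. In the second case, the cost of π in the λ-stopping problem is $-(\lambda-\lambda^*)E[T_\pi]$. By (1), applied to that problem, this is greater than −∞. Q.E.D.

Since V is nonincreasing, the second case applies whenever V is negative somewhere on Λ.

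## IV. A Model with Infinite Mean Cycle Length

Proposition 1 leaves only the case in which τ is unbounded and λ\* is the largest element of Λ. There the conclusion of Theorem 2(b) can fail if the duration condition is omitted.

**Example 1.** Each state has one continue action, with the following deterministic durations and costs.

| State | Duration | Cost | Next state |
|---|---|---|---|
| 0 | 1 | 0 | j ≥ 2 with probability $2^{1-j}$ |
| 1 | 1 | 2 | 1 |
| j ≥ 2 | $2^j$ | $2^j+1$ | 1 |

Stopping takes one unit of time. It costs 1 in state 1 and 3 elsewhere. For every λ ≤ 1, Assumptions 1(i), 2 and 3 hold with $S^c=\{0\}$.

In the λ-stopping problem with λ = 1, continuing costs −1 in state 0 and 1 elsewhere. Stopping costs 0 in state 1 and 2 elsewhere. Thus G(1) = 0, G(j) = 1 for j ≥ 2, and V(1) = G(0) = 0. The optimal policy continues until it reaches state 1 and then stops.

In the regenerative problem, the expected cost charged to this policy at time 1 is

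$$\sum_{j\ge2}2^{1-j}(2^j+1)=\infty .$$

Its average cost is therefore infinite. Always stopping has average cost 3, so the optimal stopping policy is not optimal for the regenerative problem.

The identity $X^*=\lambda^*$ can fail as well. Add $2^j$ to both the duration and the cost of stopping in each state j ≥ 2. The stopping problem for λ = 1 is unchanged, so 1 ∈ Λ and V(1) = 0 still hold. But now every policy which leaves state 0 with positive probability has infinite average cost, and $X^*=3$.
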